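# The Cost of Discarding a Latent Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latent process generator matching replaces a Markov process that has a hidden component by a Markov process on the visible component alone. We bound the computational cost of this replacement for models that generate by local edits. We construct distributions that are easy to generate with $\ell$ latent bits, but for which every model keeping only $m$ bits has cost $2^{\Omega(\ell-m)}$, whatever probability path and loss it uses. The bound is unconditional in the random oracle model, and an explicit superpolynomial version follows from the decisional Diffie–Hellman assumption. Conversely, every $T$-step process with $\ell$ latent bits has an $\varepsilon$-accurate latent-free replacement with overhead $(2^\ell\log T/\varepsilon)^{O(\log T)}$. The limit of marginalisation at quasi-polynomial cost is therefore a polylogarithmic number of latent bits. Our replacement changes the probability path. Preserving the path can be as hard as decoding a linear code, even for a two-state latent process.

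## 1 Introduction

Several recent generative models are trained with an auxiliary process $Z_t$ that is absent at generation time. Billera, Nordlinder and Murrell (2026) justify this practice in general: averaging the generator of $(X_t,Z_t)$ over the law of $Z_t$ given $X_t$ yields a generator whose forward equation is solved by the marginals of $X_t$. On a finite state space with bounded rates that solution is unique, so any latent process can be discarded without error. The theorem does not say whether a network of reasonable size can represent the result. One might hope for an efficient version, in which every tractable process has some tractable latent-free substitute, possibly along a different probability path.

We show how far this holds for jump processes with local moves, the setting of discrete diffusion and Edit Flows. A model of cost $W$ can in general dispense with only $O(\log W)$ latent bits, on any path and with unlimited training (Theorem 3.4). On our example, brute-force evaluation of the projected dynamics is optimal up to a polynomial. In the other direction, a small latent process can always be discarded, however it interacts with $X_t$ (Theorem 3.7). For this we re-time the conditional paths so that the time input of the network carries the latent state. As an application, an efficient Edit Flow may have to grow its sequence by a constant factor beyond the output length (§3.4.1).

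## 2 Earlier Work

We know of no earlier lower bound of this kind that covers all probability paths, and of no general simulation like Theorem 3.7. The closest results and the borrowed techniques are as follows.

### 2.1 Generator Matching with latent processes

Holderrieth et al. (2025) marginalise static latent variables, and Havasi et al. (2025) marginalise discrete latent processes. Billera et al. (2026) treat general pushforwards, and Rojas, Ye and Tao (2026) give a related construction. These theorems identify the marginal generator and a valid loss, without bounding its complexity.

### 2.2 Hardness along a prescribed path

Montanari and Vu (2025) exhibit distributions that are easy to sample but whose denoising drift is conjecturally intractable, and they list random linear codes among further examples. They also note that a drift far from the optimal denoiser may still sample correctly. Lin et al. (2021) prove complexity barriers for autoregressive models, whose path is fixed. Our lower bound allows any path, including paths with revisions, fresh noise and restarts.

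### 2.3 Workspace and hidden states

Jiang, Haghtalab and Chen (2025) show that diffusion language models with enough scratch tokens simulate any sampling circuit. Da Silva, Whitammer and Lahlou (2026) give settings in which path dependence increases the expressivity of a discrete sampler. Owen, Kolchinsky and Wolpert (2019) count the hidden states needed to realise a stochastic matrix by a master equation, with no limit on computation.

### 2.4 In-place computation

The closest work technically is Cook et al. (2025). They invert any permutation that is computable in place by searching its configuration graph backwards, using a counting argument of Buhrman et al. (2014). We use the same search. The new difficulty is that a sampler has no prescribed input-output map: it may draw randomness at every step, and need never hold the seed of its output.

We handle trained weights by the multi-instance method (see Chung et al., 2020), and §4 uses the validity check of Cramer and Shoup (1998). Theorem 3.7 adapts the midpoint recursion of Savitch (1970). The use of a clock in place of memory goes back at least to Cai and Furst (1991).

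## 3 The Cost of Marginalisation

### 3.1 Generators and local samplers

For a chain on $\mathcal X\times\mathcal Z$ with rates $u_t$, the projected generator of Billera et al. (2026) has rates
$$u_t(x'\mid x)=\sum_{z'}\mathbb E\big[u_t(x',z'\mid x,Z_t)\mid X_t=x\big].$$
We use its discrete-time form. The *projection* of any process $(\xi_j)$ is the Markov chain with the same initial law and transitions $\mathbb P(\xi_j=x'\mid\xi_{j-1}=x)$. By induction it has the same one-time marginals. Logarithms are to base 2.

**Definition 3.1 (Local sampler).** Let $\mathcal X\subseteq\mathcal Y$ be finite sets and put $K=|\mathcal Y|/|\mathcal X|$. Give $\mathcal Y$ a symmetric neighbour relation, with neighbourhoods $N[y]\ni y$ of size at most $D$. A *local sampler* starts at a fixed state $y_0$ and takes steps
$$Y_t=f_t(Y_{t-1},R_t)\in N[Y_{t-1}],\qquad t=1,\dots,T,$$
with independent coins $R=(R_1,\dots,R_T)$. Its *overlap* with a law $\mu$ on $\mathcal X$ is
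$$\mathrm{Ov}=\sum_{x\in\mathcal X}\min\{\mathbb P(Y_T=x),\mu(x)\}=1-\mathrm{TV}(\mathrm{Law}(Y_T),\mu).$$

A sampler *with $m$ latent bits* has $\mathcal Y=\{0,1\}^{n+m}$, with single-bit flips as moves and $x\in\mathcal X=\{0,1\}^n$ identified with $(x,0^m)$. Thus $K=2^m$ and $D=n+m+1$. Drawing a product prior takes $n+m$ extra steps, and erasing the latent bits at the end takes $m$.

Call a step *one-way* if the states it can leave are disjoint from the states it can jump to. Setting a given bit to a given value, with a state-dependent probability, is one-way.

**Lemma 3.2 (Generators and samplers).**

1. Consider a continuous-time chain on $[0,1]$ that starts at $y_0$ and jumps to neighbours at total rate at most $\Lambda$. Its terminal law is within $\Lambda^2/(2T)$ in total variation of that of a $T$-step local sampler, which evaluates the rates at most once per step.
2. The terminal law of a sampler with $T$ one-way steps is within $\varepsilon$ of that of such a chain, with $\Lambda=T\ln(T/\varepsilon)$. The rates are explicit functions of the step probabilities.

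The proof is given in Appendix A. The lemma transfers the results below to generators, with polynomial changes in cost at inverse-polynomial accuracy.

### 3.2 A lower bound for every probability path

Let $G:\{0,1\}^\ell\to\mathcal X$ be a uniformly random function, available as an oracle. The data law $\mu_G$ is the law of $G(s)$ for a uniform seed $s$.

**Definition 3.3 (Architecture).** An *architecture of cost $W$* is a family of local samplers on a fixed $\mathcal Y$, indexed by weights $\theta\in\{0,1\}^W$, with $T,D\le W$. Each step makes at most $W$ queries to $G$ and is otherwise computationally unrestricted. The family is fixed before $G$ is drawn, and its steps are local for every $G$.

**Theorem 3.4 (Lower bound on latent memory).** Suppose $|\mathcal X|\ge2^{3\ell}$, and fix an architecture of cost $W$. With probability at least $1-2^{-\ell}-2^{1-W}$ over $G$, every choice of $\theta$ has overlap
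$$\mathrm{Ov}\le23\,W^2\,(K2^{-\ell})^{1/6}$$
with $\mu_G$.

The proof is given in Appendix B. The weights may depend on all of $G$, so the bound applies to every loss, conditional path and training procedure.

**Corollary 3.5 (Hierarchy of latent sizes).** Let $n\ge3\ell$ and $0\le m\le\ell$. On the event of Theorem 3.4, overlap $\varepsilon$ with $m$ latent bits requires
$$W\ge(\varepsilon/23)^{1/2}\,2^{(\ell-m)/12}.$$
Overlap $1$ is attained with $W=\max\{2^{\ell-m},2n\}$.

*Proof.* The first claim rearranges the theorem. For the second, consider the process that draws $s$ and then writes $G(s)$ one bit at a time. Project it onto the visible bits and the first $m$ seed bits. Each projected writing step lists the $2^{\ell-m}$ completions of the seed, picks uniformly among those consistent with the bits already written, and writes the next bit. Finally, erase the $m$ seed bits. ∎

**Remark 3.6 (The hypotheses).**

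- *Locality is needed*, since one unrestricted jump can produce $G(s)$. Moves that change $j$ bits have $D\le(n+m+1)^j$, so they are covered for $j$ up to a small multiple of $(\ell-m)/\log n$.
- *A bound on steps or rates is needed.* Give each seed its own time interval, and keep a flag with values waiting, writing and done. In the $i$-th interval, a waiting sampler starts to write the image of the $i$-th seed with probability $1/(2^\ell-i+1)$. This samples $\mu_G$ exactly with $O(n)$ jumps, but takes $O(n2^\ell)$ steps.
- *Some oracle or assumption is to be expected.* The projected transition probabilities of a polynomial-size sampler are ratios of $\#\mathrm P$ functions. An unconditional superpolynomial bound would therefore show that $\#\mathrm P$ has no polynomial-size circuits.

### 3.3 Discarding a small latent process

A latent process with $\ell$ bits can have $2^{\ell T}$ histories, so the enumerations above do not extend to it efficiently. It can nevertheless be removed.

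**Theorem 3.7 (Marginalisation by re-timing).** Let $(X_t,Z_t)_{0\le t\le T}$, $T\ge2$, be a Markov chain on $\{0,1\}^n\times\{0,1\}^\ell$ with a fixed initial state. Suppose each step is sampled by a randomised circuit of size $S\ge n+\ell$ and changes at most one bit of $X$. The latent state may change arbitrarily. For $0<\varepsilon\le1/2$, there is a sampler with no latent bits, all of whose steps are one-way, with terminal law within $\varepsilon$ of $\mathrm{Law}(X_T)$. Its number of steps and total circuit size are at most
$$S^{O(1)}\left(\frac{2^\ell\log T}{\varepsilon}\right)^{O(\log T)}.$$
The same holds for circuits with oracle gates.

The proof is given in Appendix C. The sampler is the projection of a re-timed conditional path. Under the new schedule, the clock and the visible state together determine the full state of the original chain. Each projected probability then involves only $O(\log T)$ constraints on the future, and can be estimated by forward simulation.

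**Corollary 3.8 (The quasi-polynomial threshold).** Let $\ell=\ell(n)\le n/3$. If $\ell\le(\log n)^{O(1)}$, every polynomial-size sampler with $\ell$ latent bits has a latent-free replacement of size $2^{(\log n)^{O(1)}}$, at any inverse-polynomial accuracy. For every other $\ell$ this fails relative to a random oracle, even at accuracy $1/2$.

*Proof.* Apply Theorem 3.7, and Corollary 3.5 with $m=\ell$ and $m=0$. For the lower bound, let $\theta$ encode the circuits of the replacement. ∎

### 3.4 Examples

#### 3.4.1 Edit Flows

Let $\mathcal X=\Sigma^n$ with $|\Sigma|^n\ge2^{3\ell}$. Let $\mathcal Y$ consist of the sequences of length at most $n+e$, with insertions, deletions and substitutions as moves. Then $K\le2|\Sigma|^e$ and $D\le2|\Sigma|(n+e+1)$. By Theorem 3.4, overlap $\varepsilon$ with $\mu_G$ requires
$$e\log|\Sigma|\ \ge\ \ell-12\log W-6\log(23/\varepsilon)-1.$$
Conversely, $e=\lceil\ell/\log|\Sigma|\rceil$ suffices at polynomial cost: insert the seed, append its image, and delete the seed. For a binary alphabet and $\ell=\lfloor n/3\rfloor$, every accurate Edit Flow of polynomial cost must therefore allow sequences of length $4n/3-O(\log n)$, although all the data have length $n$.

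#### 3.4.2 A two-state example

This example explains why Theorem 3.7 changes the path. Fix constants $0<\rho<\alpha<1/4$ and a binary linear code $s\mapsto(s,As)$ of length $n$ and distance at least $2\alpha n+2$. Fix a message coordinate $j$. Let $X=(w,b)\in\{0,1\}^n\times\{0,1\}$ and $Z\in\{0,1\}$ start uniformly, and let $s$ be the initial message part of $w$. The process has three phases.

1. On $[0,1/3]$, each parity bit of $w$ is set to its value in $As$, $Z$ is set to $s_j$, and $b$ is set to $0$, each at rate $3n$.
2. On $[1/3,2/3]$, the bits of $w$ flip independently, at the constant rate that gives error probability $\rho$.
3. On $[2/3,1]$, $b$ is set to $Z$ at rate $3n$.

**Proposition 3.9 (Matching the path decodes the code).** Suppose a chain on $\{0,1\}^{n+1}$ flips single bits at total rate at most $\Lambda$, and its marginals are within $\varepsilon$ of $\mathrm{Law}(X_t)$ for all $t\in[2/3,1]$. Start it at time $2/3$ from $(w,0)$, where $w$ is a uniform codeword corrupted by independent errors of probability $\rho$. Then its last bit at time $1$ is the $j$-th message bit, except with probability $O((1+\Lambda)(\varepsilon+e^{-cn}))$, where $c=c(\alpha,\rho)>0$.

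The proof is given in Appendix D. The proposition applies to the projected generator, and to every other local generator with polynomial rates and the same marginals. For random codes of constant rate, no subexponential decoder is known.

## 4 An Explicit Distribution

Let $p$ be an $\ell$-bit prime with $2p+1$ prime, and let $\mathbb G=\mathbb Z_{2p+1}^*/\{\pm1\}$. Represent its elements by $1,\dots,p$, and let $\tau:\mathbb G\to\mathbb Z_p$ be the resulting bijection. The decisional Diffie–Hellman (DDH) assumption says that, for random generators $g_1,g_2$ and independent uniform $r,r'$, no polynomial-time algorithm distinguishes $(g_1,g_2,g_1^r,g_2^r)$ from $(g_1,g_2,g_1^r,g_2^{r'})$ with non-negligible advantage.

Draw $g_1,g_2$ in this way and $c,d\in\mathbb G$ uniformly. Let $\mu$ be uniform on
$$C=\Big\{\big(g_1^r,\ g_2^r,\ (c\,d^{\tau(g_1^r)})^r\big):r\in\mathbb Z_p\Big\}\subset\{0,1\}^{3\ell}.$$
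Given the public description $(p,g_1,g_2,c,d)$, a polynomial-size sampler with $\ell$ latent bits generates $\mu$ up to negligible rounding error, by storing $r$.

**Theorem 4.1 (Explicit lower bound).** Assume DDH. Suppose a randomised polynomial-time algorithm maps the public description to the circuits of a local sampler with $O(\log\ell)$ latent bits. Then the expected overlap of that sampler with $\mu$ is negligible in $\ell$.

The proof is given in Appendix E. Such an algorithm can simulate the latent process and compute all its conditional targets, so the theorem covers every efficient training procedure.

## 5 Discussion

For local jump processes, the projection theorem has no efficient counterpart for large latent spaces, and it has a quasi-polynomial one for small latent spaces. Our upper and lower exponents differ by a factor of order $\log T$ once $\ell\ge\log(\log T/\varepsilon)$, and we have not closed this gap. In particular, for a two-state latent process, polynomial $S$ and $T$, and fixed accuracy, Theorem 3.7 gives cost $n^{O(\log\log n)}$. We do not know whether polynomial cost suffices. Our lower bounds do not address continuous state spaces, or discretisations that update nearly all coordinates at once.

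## A Local samplers

### A.1 Proof of Lemma 3.2

(1) Realise the chain with a Poisson clock of rate $\Lambda$. At a ring at time $t$, it moves from $y$ to $y'$ with probability $u_t(y'\mid y)/\Lambda$. Divide $[0,1]$ into $T$ equal slots and keep only the first ring in each, treating its time as part of that step's coins. The two processes agree unless some slot contains two rings. This has probability at most $T(\Lambda/T)^2/2$.

(2) Suppose step $t$ leaves $y$ with probability $\pi$. In slot $t$, give $y$ the total rate $T\min\{-\ln(1-\pi),\ln(T/\varepsilon)\}$, divided among destinations as in the step. Since the step is one-way, at most one jump occurs in the slot. The error is at most $\varepsilon/T$ per slot. ∎

### A.2 Backward search

Let $h_t(y,x)$ be the probability that the sampler, started at $y$ at time $t$, ends at $x$. For fixed coins $R$, define
$$\mathrm{Tree}_R(x)=\{(t,y):\text{the run from }(t,y)\text{ with coins }R\text{ ends at }x\}.$$

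The procedure $\mathsf{Search}(x,R)$ lists this set, starting from $(T,x)$. It expands a node $(t,y)$, $t\ge1$, by evaluating $f_t(y',R_t)$ for every $y'\in N[y]$. Given an integer cap $B$, it stops and *overflows* on finding more than $B$ nodes. It therefore evaluates at most $BD$ steps. If it does not overflow, it evaluates $f_t(y,R_t)$ for every node $(t-1,y)$ of the tree with $t\le T$.

For fixed $R$, the trees of distinct points are disjoint subsets of $\{0,\dots,T\}\times\mathcal Y$. Hence, for uniform $x\in\mathcal X$,
$$\mathbb P(\mathsf{Search}(x,R)\text{ overflows})\le(T+1)K/B.\tag{1}$$

## B Proof of the lower bound on latent memory

Put $M=2^\ell$ and $\kappa=K/M\ge1/M$. We may assume $W^2\kappa^{1/6}\le1$, so that $W\le M^{1/12}$. Set
$$r=2W,\qquad B=\big\lceil\sqrt{KM}/W\big\rceil\le2\sqrt{KM}/W.$$
A run makes at most $W^2$ queries and a search at most $BW^2$. In B.1 and B.2, the weights $\theta$ are fixed.

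### B.1 The search rarely finds the seed

Let $I(G)$ be the probability, over uniform $s$ and coins $R$, that $\mathsf{Search}(G(s),R)$ overflows or queries $s$. We claim that
$$\mathbb E\,I(G)^r\le\delta^r,\qquad\delta:=\frac{2WK}{B}+\frac{r(BW^2+1)}{M}\le8W^2\sqrt\kappa.\tag{2}$$

The left side is the probability that $r$ independent trials with the same $G$ all succeed. Condition on the seeds, coins and oracle values read in the first $i-1$ trials. This fixes $G$ on a set $A$ of size at most $(i-1)(BW^2+1)$ and leaves its other values independent and uniform.

Generate trial $i$ as follows. Draw $G'$ from this conditional law. Independently draw uniform $s$, uniform $x\in\mathcal X$ and coins $R$. If $s\in A$, put $G=G'$. Otherwise, obtain $G$ from $G'$ by setting $G(s)=x$. Then $(G,s,R)$ has the correct conditional law.

If $s\notin A$, the search from $G(s)$ with oracle $G$ agrees with the search from $x$ with oracle $G'$ until the first query to $s$. The latter search is independent of $s$, so it queries $s$ with probability at most $BW^2/M$. By (1), it overflows with probability at most $2WK/B$. Adding $\mathbb P(s\in A)$ bounds the conditional probability of success by $\delta$. This proves (2).

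### B.2 Few outputs are produced without querying their seed

Let $u(s)$ be the probability that a run ends at $G(s)$ and never queries $s$. Put
$$U(G)=\sum_s\min\{u(s),1/M\},\qquad\eta=r(W^2+1)/M.$$
We claim that
$$\mathbb E\big[\mathbf 1_{\{G\text{ injective}\}}\,(U(G)-\eta)_+^r\big]\le(M/|\mathcal X|)^r.\tag{3}$$

Make $r$ independent runs. Let $\mathcal E$ be the event that there are distinct seeds $s_1,\dots,s_r$ such that, for each $i$, run $i$ ends at $G(s_i)$ and none of the runs $1,\dots,i$ queries $s_i$.

For a fixed sequence of seeds, reveal run 1, then $G(s_1)$, then run 2, and so on. Each $G(s_i)$ must be a fresh uniform value that equals an output already revealed. A union bound over the sequences gives $\mathbb P(\mathcal E)\le(M/|\mathcal X|)^r$.

Now fix an injective $G$. Before each run, at most $r(W^2+1)$ seeds have been queried or used. The run ends at $G(s)$ for some other seed $s$, without querying it, with probability at least $U(G)-\eta$. Thus $\mathbb P(\mathcal E\mid G)\ge(U(G)-\eta)_+^r$, which proves (3).

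### B.3 Proof of Theorem 3.4

The function $G$ fails to be injective with probability at most $M^2/|\mathcal X|\le1/M$. Apply Markov's inequality to (2) and (3), with failure probability $2^{-r}$ each, and take a union bound over the $2^W$ weights. With the probability stated in the theorem, $G$ is injective and every $\theta$ satisfies
$$I\le16W^2\sqrt\kappa,\qquad U\le\eta+\frac{2M}{|\mathcal X|}\le\frac{6W^3}{M}\le6W^2\kappa^{1/6}.\tag{4}$$
Fix such a $G$ and any $\theta$.

Let $g_t(y,s)$ be the probability that the run from $(t-1,y)$ queries $s$ during step $t$ and ends at $G(s)$. Then
$$\mathbb P(Y_T=G(s))\le u(s)+\sum_{t=1}^T\mathbb E\,g_t(Y_{t-1},s).\tag{5}$$

Put $\gamma=\kappa^{1/3}$. Call $s$ *heavy* if $g_t(y,s)\ge\gamma$ for some $t$ and $y$, and *light* otherwise. If $s$ is heavy, then with probability at least $\gamma$ over $R$, the node $(t-1,y)$ lies in $\mathrm{Tree}_R(G(s))$ and $f_t(y,R_t)$ queries $s$. In that case the search overflows or queries $s$. Heavy seeds therefore make up a fraction at most $I/\gamma$ of all seeds.

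For the light seeds, fix $t$ and $y$. Let $a(s)$ be the probability that $f_t(y,R_t)$ queries $s$, and let
$$b(s)=\sum_{y'\in N[y]}h_t(y',G(s)).$$
Later coins are independent of $R_t$, so $g_t(y,s)\le a(s)b(s)$. Also $\sum_sa(s)\le W$, and injectivity gives $\sum_sb(s)\le D\le W$. By Cauchy–Schwarz,
$$\sum_{s\text{ light}}g_t(y,s)\le\sqrt\gamma\sum_s\sqrt{a(s)b(s)}\le W\sqrt\gamma.$$

Bound the contribution of each heavy seed to the overlap by $1/M$, and use (5) for the light seeds. With (4), this gives
$$\mathrm{Ov}\le I/\gamma+U+TW\sqrt\gamma\le(16+6+1)\,W^2\kappa^{1/6}.\qquad∎$$

## C Proof of marginalisation by re-timing

### C.1 Registers and labels

Add idle steps so that $T=2^q$. Split a visible state as $x=(u,v)$, where $u$ is a $k$-bit *control word* and $v$ is the *payload*. The control word consists of

- a *marker* of $\lceil\log(2/\varepsilon)\rceil$ bits,
- one *transit bit*, and
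- a *tag* of $\lceil\log(2q+4)\rceil$ bits.

Thus $2^k=O(q/\varepsilon)$. If $n<k$, we can write $X_T$ bit by bit from a table of rounded conditional probabilities, within the stated cost. Assume from now on that $n\ge k$.

Write $X_t=(U_t,V_t)$ and $Y_t=(X_t,Z_t)$. Call $C_t=(U_t,Z_t)$ the *label* at time $t$. There are $H=2^{k+\ell}$ labels, and $(C_t,V_t)$ determines $Y_t$.

Choose a marker value $\star$ that $X_T$ has with probability at most $\varepsilon/2$. A *register* is the set of states with marker $\star$, transit bit $0$ and a given tag. We use the $2q+4$ registers $\mathrm{in}_0,\dots,\mathrm{in}_{q+2}$ and $\mathrm{out}_1,\dots,\mathrm{out}_{q+1}$.

### C.2 The conditional paths

Regard each trajectory $(Y_t)_{t\le T}$ as a particle in $\{0,1\}^n$, initially at $0^n$. All particles follow one deterministic schedule of moves. Each move sets a specified bit to a specified value for some of the particles. Write $\xi_j$ for a particle's position after $j$ moves.

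To *send* selected particles from one register to another, first raise their transit bit. Then rewrite the tag, bit by bit, of all particles with marker $\star$ and raised transit bit, and finally lower that bit. This takes at most $k+1$ moves. Only the first can depend on more than a particle's current position.

Define $\mathsf{Run}(a,b,d)$ recursively.

- **If $b=a+1$**, loop over the at most $2n+1$ possible changes of payload: no change, or a given bit changing to a given value. Send the particles whose change from $V_a$ to $V_b$ is the current one from $\mathrm{in}_d$ to $\mathrm{in}_{d+1}$. Apply that change to all particles in $\mathrm{in}_{d+1}$, and send them to $\mathrm{out}_d$.
- **Otherwise**, put $e=(a+b)/2$ and do the following for each label $c$.
  1. Send the particles with $C_e=c$ from $\mathrm{in}_d$ to $\mathrm{in}_{d+1}$.
  2. Execute $\mathsf{Run}(a,e,d+1)$, and send all of $\mathrm{out}_{d+1}$ to $\mathrm{in}_{d+1}$.
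  3. Execute $\mathsf{Run}(e,b,d+1)$, and send all of $\mathrm{out}_{d+1}$ to $\mathrm{out}_d$.

Suppose that on entry the particles in $\mathrm{in}_d$ have payload $V_a$, and that $\mathrm{out}_d$ and all registers of higher index are empty. By induction on $b-a$, on exit these particles are in $\mathrm{out}_d$ with payload $V_b$, and no other particle has moved.

The full schedule first places every particle in $\mathrm{in}_0$ with payload $V_0$. Let $\sigma$ be the control word of $\mathrm{out}_1$. Loop over the labels $c=(u,z)$ whose marker is not $\star$, in order of non-increasing Hamming distance from $u$ to $\sigma$. For each such label:

1. Send the particles with $C_T=c$ from $\mathrm{in}_0$ to $\mathrm{in}_1$.
2. Execute $\mathsf{Run}(0,T,1)$.
3. Change the control word from $\sigma$ to $u$ along a shortest path that flips a marker bit first. Each of these moves acts on all particles with the current control word.

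In step 3, the intermediate words have marker different from $\star$, and are closer to $\sigma$ than every word used as a destination so far. They therefore hold no other particles. Each particle treated in the loop thus reaches $X_T$ and stays there. If $N$ is the total number of moves, then
$$\mathbb P(\xi_N\ne X_T)\le\varepsilon/2,\qquad N=O(n^2)\,(3H)^{q+1}.\tag{6}$$

### C.3 The projected probabilities

The projection of $(\xi_j)$ has no latent bits, has one-way steps, and ends with the law of $\xi_N$. Let $\pi_j(x)$ be its probability of leaving $x$ at step $j$. This can be taken to be an explicit $0$–$1$ function of $x$, except at the moves that select particles in a loop.

Consider a selection from $\mathrm{in}_d$ in $\mathsf{Run}(a,b,d)$, or from $\mathrm{in}_0$ with $a=0$. The particles that entered this call are exactly those whose labels agree with the current values of the enclosing loops. The label $C_a$ is known from the schedule, because $a$ is either $0$ or the midpoint of an enclosing call. Hence $j$ and a state $x$ in the register determine a state $y$ of the original chain, with distinct $x$ giving distinct $y$, and
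$$\{\xi_{j-1}=x\}=E^-\cap\{Y_a=y\}\cap E^+.$$
Here $E^-$ prescribes labels at times before $a$. The event $E^+$ prescribes labels at times after $a$ and excludes the values already tried in the current loop.

Let $F$ be the selection condition. Both $E^+$ and $F$ depend only on $(Y_t)_{t\ge a}$. For $x$ of positive probability, the Markov property gives
$$\pi_j(x)=\frac{p}{w},\qquad\mathbb P(\xi_{j-1}=x)\le\mathbb P(Y_a=y)\,w,\tag{7}$$
where $p=\mathbb P(E^+\cap F\mid Y_a=y)$ and $w=\mathbb P(E^+\mid Y_a=y)$.

### C.4 Proof of Theorem 3.7

Put $\eta=\varepsilon/(6N)$. Estimate $p$ and $w$ by running the original chain forwards from $(a,y)$ on $J$ independent sequences of coins. There are at most $N2^{n+1}$ probabilities to estimate in all. By Hoeffding's inequality and a union bound, for $J=O((n+\log N)/\eta^2)$ some fixed choice of sequences makes every estimate accurate to $\eta$. Hard-wire that choice.

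Set $\hat\pi=\hat p/\hat w\in[0,1]$, with $0/0=0$. Since $\hat\pi\hat w=\hat p$,
$$|\hat\pi-\pi|=\frac{|\hat\pi(w-\hat w)+\hat p-p|}{w}\le\frac{2\eta}{w}.$$
Round $\hat\pi$ to a dyadic number, with a further error of at most $\eta$. By (7),
$$\sum_x\mathbb P(\xi_{j-1}=x)\,|\hat\pi_j(x)-\pi_j(x)|\le3\eta.$$
Each step adds at most this much to the total variation distance from the exact projection. The total is at most $3N\eta=\varepsilon/2$, and (6) gives the required accuracy.

The circuit for step $j$ hard-wires the current loop values and performs at most $JT$ steps of the original chain. The total size is polynomial in $S,T,N$ and $1/\varepsilon$. Since $H=O(2^\ell q/\varepsilon)$, the stated bound follows from (6). The original circuits are used only as subroutines, so they may contain oracle gates. ∎

## D The two-state example

We prove Proposition 3.9. Call a word *good* if its distance to the code is less than $\alpha n$. By Hoeffding's inequality and the choice of rates, each of the following holds for the original process up to an error $\delta=O(e^{-cn})$:

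- $X_{2/3}$ has the law of a corrupted uniform codeword followed by $0$;
- $w$ is good throughout $[2/3,1]$;
- at time $1$, $b$ is the $j$-th bit of the codeword nearest to $w$.

Run the other chain from its own marginal at time $2/3$. A single flip from a good word cannot change the nearest codeword, because the code has distance at least $2\alpha n+2$. The expected number of jumps from words that are not good is at most $\Lambda(\varepsilon+\delta)$. At time $1$, the last bit agrees with the $j$-th bit of the nearest codeword except with probability $\varepsilon+\delta$. The chain thus returns the $j$-th bit of the codeword nearest to its starting point, except with probability $(1+\Lambda)(\varepsilon+\delta)$.

Starting instead from a corrupted uniform codeword changes this probability by at most $\varepsilon+\delta$. The nearest codeword is then the transmitted one except with probability $\delta$. ∎

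## E Proof of the explicit lower bound

Take $\mathcal X=\mathbb G^3$, so that a sampler with $m$ latent bits has $K\le2^{m+3}$. After padding, $T$, $D$ and $K$ are known and polynomially bounded. Suppose the expected overlap is at least $\varepsilon=\ell^{-O(1)}$ for infinitely many $\ell$. Put
$$\gamma=\frac{\varepsilon}{4TD},\qquad B=\Big\lceil\frac{20(T+1)K}{\varepsilon\gamma^2}\Big\rceil.$$

Define a test on $x\in\mathbb G^3$, using independent coins $R,R'$.

1. Accept if $\mathsf{Search}(x,R)$ overflows.
2. Otherwise, run the sampler with coins $R'$ from every node of $\mathrm{Tree}_R(x)$. Call an endpoint $x'\in\mathbb G^3$ a *candidate* if $x_1'\ne x_1$ and $\mathsf{Search}(x',R')$ does not overflow.
3. Accept if some candidate belongs to $C$.

There are at most $B$ candidates. Apart from the membership check, the test runs in polynomial time.

### E.1 Uniform inputs

Fix $R$ and $R'$. The trees $\mathrm{Tree}_{R'}(x')$ with $x'\in C$ that do not overflow contain at most $pB$ nodes altogether. Each node lies in $\mathrm{Tree}_R(x)$ for at most one $x$. Together with (1), this shows that a uniform $x$ is accepted with probability at most
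$$\varepsilon\gamma^2/20+B/p^2.\tag{8}$$

### E.2 Inputs from the data law

Partition $C$ into three sets.

- $C_1$ contains the points whose search overflows with probability greater than $\gamma/2$.
- $C_2$ contains the points $x\in C\setminus C_1$ for which some other point $x'\in C\setminus C_1$ and some $(t,y)$ satisfy $h_t(y,x)\ge\gamma$ and $h_t(y,x')\ge\gamma$.
- $C_3$ contains the rest.

For $x\in C_2$, with probability at least $\gamma/2$ the tree $\mathrm{Tree}_R(x)$ contains $(t,y)$ and does not overflow. Independently, the same holds for $\mathrm{Tree}_{R'}(x')$. Distinct points of $C$ have distinct first coordinates. Every point of $C_1\cup C_2$ is therefore accepted with probability at least $\gamma^2/4$.

From any $(t,y)$, at most one point of $C_3$ is reached with probability at least $\gamma$. Remove that point for $(0,y_0)$, if it exists, and call the remaining set $C_4$. Put $m_t(y)=\max_{x\in C_4}h_t(y,x)$, with value $0$ if $C_4$ is empty. Then $m_0(y_0)<\gamma$ and $m_T=\mathbf 1_{C_4}$.

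Let $P_t$ be the transition matrix of step $t$, and let $x^*$ attain $m_{t-1}(y)$. If $m_t(y')$ is attained at some $x\ne x^*$, then
$$P_t(y,y')\,m_t(y')\le h_{t-1}(y,x)<\gamma.$$
The remaining neighbours $y'$ contribute at most $h_{t-1}(y,x^*)$ in total. Hence
$$\mathbb E[m_t(Y_t)\mid Y_{t-1}=y]\le m_{t-1}(y)+D\gamma.$$
Summing over $t$ gives $\mathbb P(Y_T\in C_4)\le(TD+1)\gamma\le\varepsilon/2$, and so
$$\mathrm{Ov}\le\mu(C_1\cup C_2)+1/p+\varepsilon/2.$$
Average over the public description and the training coins. For large $\ell$, the test accepts $x\sim\mu$ with probability at least
$$(\gamma^2/4)(\varepsilon/2-1/p)\ge\varepsilon\gamma^2/10.\tag{9}$$

### E.3 Proof of Theorem 4.1

We implement the membership check following Cramer and Shoup. Given a DDH challenge $(g_1,g_2,u_1,u_2)$, draw $a_1,a_2,b_1,b_2$ uniformly from $\mathbb Z_p$, and put
$$c=g_1^{a_1}g_2^{a_2},\qquad d=g_1^{b_1}g_2^{b_2},\qquad\mathsf H(v_1,v_2)=v_1^{a_1+\tau(v_1)b_1}\,v_2^{a_2+\tau(v_1)b_2}.$$
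Train the sampler on this public description. Run the test on $x=(u_1,u_2,\mathsf H(u_1,u_2))$, replacing the check $x'\in C$ by $x_3'=\mathsf H(x_1',x_2')$.

The public description has the correct law and is independent of $(a_2,b_2)$. Writing $\tau=\tau(g_1^r)$, we have
$$\mathsf H(g_1^r,g_2^{r'})=(cd^\tau)^r\,g_2^{(r'-r)(a_2+\tau b_2)}.$$
The new check is therefore exact on pairs with $r=r'$. On any two pairs that each have $r\ne r'$ and that differ in their first coordinates, the values of $\mathsf H$ are independent and uniform given the public description.

For a Diffie–Hellman challenge, $x$ has law $\mu$ and every point of $C$ passes the check. The acceptance probability is at least (9).

For a random challenge, condition on $r\ne r'$, which fails with probability $1/p$. Given the public description, $x$ is then within $1/p$ of uniform. The candidates depend only on the public description, $x$ and independent coins, and their first coordinates differ from $u_1$. Each candidate outside $C$ thus passes with probability at most $1/p$. By (8), the acceptance probability is at most $\varepsilon\gamma^2/20+O(B/p)$.

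The distinguishing advantage is at least $\varepsilon\gamma^2/20-O(B/p)$ for infinitely many $\ell$, contradicting DDH. ∎
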